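# On the Price of Compositionality in Quantitative Information Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two channels process the same secret independently, their joint Shannon leakage is at most the sum of their separate leakages. For multiplicative $g$-leakage the known form of this law has a correction term that is unbounded as the prior varies. We ask whether a suitable gain function, with values in $[0,1]$, makes the law hold for all priors and channels up to an error $\delta$, and how much leakage such a gain function can still report. For $\delta=0$ it can report none. For fixed $\delta>0$ and $N\to\infty$ secret values, the largest reportable leakage is asymptotic to
$$\Bigl(1+\delta+\log_2\bigl(1+\sqrt{1-2^{-\delta}}\bigr)\Bigr)\log_2\log_2 N$$
bits, against $\log_2 N$ for min-entropy leakage. We determine this optimum up to absolute constant factors for all $N$ and $\delta$, and up to a factor $1+o(1)$ whenever it tends to infinity. The matching gain functions are powers of a smoothed logarithmic score and mixtures of $k$-tries gain functions. We also treat $n$-ary composition and composition with distinct inputs.

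## 1. Introduction

A secret is rarely used only once. A key is processed by several devices, and an anonymous user runs a protocol many times. To bound the total information flow, one would like to measure each use separately and add up the results.

Whether this is sound depends on the measure. It is sound for Shannon mutual information. However, security analyses often prefer min-entropy leakage [Smi09] or its generalization, $g$-leakage [ACPS12], in which a gain function $g$ specifies what the adversary wants to achieve. For the parallel composition $C_1\parallel C_2$ of two channels with a shared input, Kawamoto, Chatzikokolakis and Palamidessi [KCP17, Section 3.4] proved
$$I_g(\pi,C_1\parallel C_2)\le I_g(\pi,C_1)+I_g(\pi,C_2)+H_g^{\min}(\pi)-H_g(\pi).\tag{1}$$
The correction term is the logarithm of the prior vulnerability divided by the least nonzero value of $\pi[x]g(w,x)$. It diverges when the probability of some secret tends to $0$. They showed by an example that min-entropy leakage needs a correction.

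The framework offers many other gain functions, and in an extended form it expresses Shannon entropy itself [ACM+14]. This suggests a question: *can one choose $g$ so that (1) holds for every prior, with a small constant in place of the correction term?*

A constant gain function achieves this by never reporting any leakage, so the question is about a trade-off. We call the least valid constant the *defect* of $g$, and the largest leakage that $g$ can report its *range*. Let $\kappa_N(\delta)$ be the supremum of the ranges of the $[0,1]$-valued gain functions on $N$ secrets with defect at most $\delta$. With logarithms to base $2$, put
$$p(\delta)=1+\delta+\log\bigl(1+\sqrt{1-2^{-\delta}}\bigr),\qquad
F(N,\delta)=\min_{j=0,1,2,\dots}\Bigl\{j\,p(\delta)+\frac{2^{-j}\log N}{\max\{1,\log(1/\delta)\}}\Bigr\}.$$
Our main result, Theorem 5.1, states that $\kappa_N(\delta)$ is within absolute constant factors of $F(N,\delta)$ for all $N\ge2$ and $\delta>0$. Moreover, their ratio tends to $1$ whenever $F(N,\delta)\to\infty$. Table 1 lists some special cases.

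| Permitted defect | Largest range $\kappa_N(\delta)$ |
|---|---|
| $\delta=0$ | $0$ |
| $0<\delta\le 1/N$ | $\Theta\bigl(\log N/\log(1/\delta)\bigr)$ |
| $\delta>0$ fixed, $N\to\infty$ | $(p(\delta)+o(1))\log\log N$ |
| $\delta=\eta\log N$, $\eta>0$ fixed, $N\to\infty$ | $\bigl(\min_j\{j\eta+2^{-j}\}+o(1)\bigr)\log N$ |

*Table 1. The trade-off between defect and range.*

Compositionality is therefore expensive. A $g$-leakage that composes up to one bit rates the complete disclosure of a 128-bit key at less than 20 bits. The restriction also holds channel by channel. The Miracle theorem [ACPS12] bounds every $g$-leakage by the min-capacity. For defect at most $\delta$, we improve this to $p(\delta)\log(1+\text{min-capacity})+O_\delta(1)$.

The paper proceeds as follows. Section 2 fixes notation and defines defect and range. Section 3 proves upper bounds valid for every gain function. Section 4 constructs gain functions of small defect. Section 5 combines these into the trade-off. Section 6 treats other compositions, and Section 7 reviews related work.

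## 2. Preliminaries

In this section we recall channels and leakage measures, and introduce the quantities to be studied. Throughout, $\mathcal X$ is a set of $N\ge2$ secrets, $e_x$ is the point distribution at $x$, and $t_+=\max\{t,0\}$.

### 2.1. Channels and Their Composition

A *channel* is a stochastic matrix $C[x,y]$ with rows indexed by $\mathcal X$ and finitely many columns. The channel that outputs its input is denoted by $\mathrm{Id}$. The parallel compositions *with shared input* and *with distinct inputs* are
$$(C_1\parallel C_2)[x,(y_1,y_2)]=C_1[x,y_1]\,C_2[x,y_2],$$
$$(C_1\times C_2)[(x_1,x_2),(y_1,y_2)]=C_1[x_1,y_1]\,C_2[x_2,y_2].$$

### 2.2. Leakage Measures

A *gain function* is a map $g:\mathcal W\times\mathcal X\to[0,1]$, where the set $\mathcal W$ of guesses may be infinite. We assume that every secret has a guess of positive gain, since other secrets contribute to no vulnerability.

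**Definition 2.1** ($g$-leakage [ACPS12]). For a prior $\pi$ and a channel $C$,
$$V_g(\pi)=\sup_{w}\sum_x\pi[x]g(w,x),\qquad V_g(\pi,C)=\sum_y\sup_w\sum_x\pi[x]C[x,y]g(w,x),$$
$$I_g(\pi,C)=\log\frac{V_g(\pi,C)}{V_g(\pi)},\qquad \mathcal C_g(C)=\sup_\pi I_g(\pi,C).$$

Multiplying $\pi$ or $g$ by a positive constant does not change $I_g$. We may thus use any nonzero nonnegative vector as a prior, and bounded nonnegative functions as gain functions. On nonnegative vectors, $V_g$ is homogeneous, monotone and subadditive. Consequently
$$V_g(\pi)\le V_g(\pi,C)\le V_g(\pi,\mathrm{Id})\le N\,V_g(\pi).$$

For the *$k$-tries* gain function, a guess is a set of at most $k$ secrets, and the gain is $1$ if it contains $x$ and $0$ otherwise. We write $T_k$ for its vulnerability. The case $k=1$ gives min-entropy leakage, whose capacity is $\mathcal C_\infty(C)=\log\sum_y\max_xC[x,y]$ [BCP09].

We write $H$ for Shannon entropy and $I(\pi,C)$ for mutual information. The latter satisfies (see [KCP17, Section 7])
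$$I(\pi,C_1\parallel\dots\parallel C_n)\le\sum_i I(\pi,C_i).\tag{2}$$

### 2.3. Defect and Range

**Definition 2.2.** For $n\ge2$, the *$n$-ary defect* and the *range* of $g$ are
$$D_n(g)=\sup_{\pi,C_1,\dots,C_n}\Bigl\{I_g(\pi,C_1\parallel\dots\parallel C_n)-\sum_iI_g(\pi,C_i)\Bigr\},\qquad R(g)=\mathcal C_g(\mathrm{Id}).$$
The *defect* is $D(g)=D_2(g)$, and $\kappa_N(\delta)=\sup\{R(g):D(g)\le\delta\}$.

Our bounds use the following functions. For $\delta\ge0$ and $q\ge1$, define $p_n(\delta)$ and $\Lambda_n(q)$ by
$$n^{p_n(\delta)}=\inf_{v>0}\frac{2^\delta(1+v)^n-1}{v},\qquad \Lambda_n(q)=\max_{v\ge0}\frac{1+n^qv}{(1+v)^n}.$$
The infimum is at least $2^\delta n$, so $p_n(\delta)>1$ for $\delta>0$. By definition $1+n^{p_n(\delta)}v\le2^\delta(1+v)^n$ for all $v\ge0$. Evaluating this at a maximizer for $\Lambda_n(q)$ gives
$$\Lambda_n(q)<2^\delta\qquad\text{whenever }\delta>0\text{ and }1\le q<p_n(\delta).\tag{3}$$
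For $n=2$, elementary calculus gives
$$p_2(\delta)=p(\delta)\in[\delta+1,\delta+2],\qquad\Lambda_2(q)=\frac{4^{q-1}}{2^q-1},\qquad\Lambda_2(p(\delta))=2^\delta .$$

For $q>0$ and $t\ge0$, let $\Psi_q(t)=\min_{j=0,1,\dots}\{jq+2^{-j}t\}$. This function is nondecreasing in $q$ and $t$, and $1$-Lipschitz in $t$. It satisfies
$$\Psi_q(2t)\le\Psi_q(t)+q,\qquad\min\{q,t\}\le\Psi_q(t)\le t,\qquad\Psi_q(t)\le q\log(1+t)+q+1,\tag{4}$$
where the last inequality comes from $j=\lceil\log(1+t)\rceil$. With $u(\delta)=\max\{1,\log(1/\delta)\}$ we have $F(N,\delta)=\Psi_{p(\delta)}\bigl(\log N/u(\delta)\bigr)$.

## 3. Upper Bounds for Gain Functions of Small Defect

In this section we show that a small defect forces small leakage. We first bound the leakage of one bit (Section 3.1), then the effect of doubling the number of bits (Section 3.2). Together these give a bound for every channel (Section 3.3). We abbreviate $V_g$ to $V$.

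### 3.1. The Leakage of One Bit

Let $\beta(g)$ be the least $\beta$ such that
$$V(a)+V(b)\le2^{\beta}\,V(a+b)$$
for all nonnegative vectors $a,b$ with disjoint supports. By monotonicity, $\beta(g)\le1$. Splitting the prior repeatedly shows that a deterministic channel with $m$ output bits leaks at most $m\beta(g)$.

**Lemma 3.1.** *If $D(g)=0$ then $\beta(g)=0$. If $D(g)\le\delta$ with $\delta>0$, then $\beta(g)\le17/u(\delta)$.*

*Proof.* Suppose that $D(g)\le\delta\le2^{-m-3}$ for an integer $m\ge1$. We show that $\beta(g)\le\log(1+9/m)$.

Let $a,b$ have disjoint supports and $V(a)=V(b)=1$. For $s>0$ define $h(s)$ by $V(a+sb)=1+s\,h(s)$. Monotonicity and subadditivity give $0\le h\le1$.

For $\lambda\ge1$, let $Q_\lambda$ be the binary channel that outputs $0$ with probability $1$ on the support of $b$, and with probability $1/\lambda$ elsewhere. Then
$$V(a+sb,Q_\lambda)=V(a/\lambda+sb)+(1-1/\lambda)=1+s\,h(\lambda s).$$
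Likewise $V(a+sb,Q_\lambda\parallel Q_2)=1+s\,h(2\lambda s)$, because every output other than $(0,0)$ contributes a multiple of $a$.

Let $s\le1/2\le t$ and $\lambda=t/s$. The bound on the defect reads
$$(1+s\,h(2t))(1+s\,h(s))\le2^\delta(1+s\,h(t))(1+s\,h(2s)).$$
We have $2^\delta\le1+\delta$, and the product of the last two factors is at most $4$. Expanding gives
$$h(2t)-h(t)\le h(2s)-h(s)+s+4\delta/s .$$
Sum this over $s=2^{-1},\dots,2^{-m}$. The differences on the right telescope to at most $1$, so
$$h(2t)-h(t)\le\frac{1+1+2^{m+3}\delta}{m}\le\frac3m\qquad(t\ge1/2).$$
The same holds for the function $\tilde h$ obtained by exchanging $a$ and $b$. Now
$$h(1)-h(\tfrac12)=V(a+b)+1-V(2a+b),$$
$$2\bigl(\tilde h(2)-\tilde h(1)\bigr)=V(2a+b)+1-2V(a+b).$$
Adding these identities yields $2-V(a+b)\le9/m$.

For $0\le s\le1$, subadditivity then gives $V(a+sb)\ge V(a+b)-(1-s)\ge1+s-9/m$. Since $V(a+sb)\ge1$,
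$$V(a)+V(sb)=1+s\le(1+9/m)\,V(a+sb).$$
Up to scaling and order, every pair of nonzero vectors with disjoint supports has the form $(a,sb)$. Hence $\beta(g)\le\log(1+9/m)\le13/m$.

For $\delta=0$, let $m\to\infty$. If $u=u(\delta)\ge17$, take $m=\lfloor u\rfloor-3\ge13u/17$. If $u<17$, use $\beta(g)\le1$. ∎

### 3.2. From Sums to Maxima

A bound on the defect controls the joint leakage by the sum of the separate leakages. By placing weight on an otherwise unused secret, we can replace the sum by the maximum.

**Lemma 3.2.** *Let $D_n(g)\le\delta$, and let $\sigma$ be a prior with $\sigma[x_0]=0$ for some $x_0$. Then for all channels $C_1,\dots,C_n$,*
$$I_g(\sigma,C_1\parallel\dots\parallel C_n)\le\max_iI_g(\sigma,C_i)+p_n(\delta)\log n .$$

*Proof.* Row $x_0$ of the channels does not affect the statement. So we may assume that on input $x_0$ each $C_i$ emits a symbol that no other input produces.

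For $B>0$ put $\pi=\sigma+B\,e_{x_0}/V(e_{x_0})$. Then $V(\pi)\ge B$. Moreover, $V(\pi,C)=B+V(\sigma,C)$ when $C$ is one of the $C_i$ or their composition. With $M=\max_iV(\sigma,C_i)$ and $T=V(\sigma,C_1\parallel\dots\parallel C_n)$, the hypothesis applied to $\pi$ gives
$$B^{n-1}(B+T)\le2^\delta(B+M)^n .$$
Writing $v=M/B$, this says $T/M\le(2^\delta(1+v)^n-1)/v$. Take the infimum over $v>0$. ∎

### 3.3. Bounds on the $g$-Capacity

**Theorem 3.3.** *Let $D(g)\le\delta$, $p=p(\delta)$ and $\beta=\beta(g)$.*

1. *For every deterministic channel $C$ taking at most $K\ge2$ values, $\ \mathcal C_g(C)\le\Psi_p(\beta\log K)+2\beta$.*
2. *For every channel $C$, $\ \mathcal C_g(C)\le\Psi_p(\mathcal C_\infty(C))+5$.*

*Proof.* (1) Fix $j\ge0$ and let $m=\lceil2^{-j}\log K\rceil$. Encode the output of $C$ as $2^j$ blocks of $m$ bits. Then $C$ is the shared-input composition of the $2^j$ deterministic channels that output one block each. Each of these leaks at most $m\beta$. Applying Lemma 3.2 along a binary tree of depth $j$, we get
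$$V(\sigma,C)\le2^{m\beta+jp}\,V(\sigma)$$
for every nonnegative $\sigma$ that vanishes at a fixed secret $x_0$.

Write an arbitrary prior as $\pi=\sigma+b$ with $b=\pi[x_0]e_{x_0}$. Then
$$V(\pi,C)\le V(\sigma,C)+V(b)\le2^{m\beta+jp}\bigl(V(\sigma)+V(b)\bigr)\le2^{(m+1)\beta+jp}\,V(\pi).$$
Use $m+1\le2^{-j}\log K+2$ and minimize over $j$.

(2) We reduce to (1) by rejection sampling. Let $r(y)=\max_xC[x,y]$, $\mu=\sum_yr(y)=2^{\mathcal C_\infty(C)}$ and $k=\lceil\mu\rceil$. Independently draw $y_1,\dots,y_k$ from $r/\mu$ and $\xi_1,\dots,\xi_k$ uniformly from $[0,1]$. Let $f(x)=y_i$ for the first $i$ with $\xi_i\,r(y_i)\le C[x,y_i]$, and let $f(x)=\bot$ if there is no such $i$.

For each $x$, a given trial is accepted with value $y$ with probability $C[x,y]/\mu$. Hence
$$\Pr[f(x)=y]=\rho\,C[x,y],\qquad\rho=1-(1-1/\mu)^k\ge1/2 .$$
Regard $f$ as a random deterministic channel. Convexity of $V$, applied to each column, gives $\rho\,V(\pi,C)\le\mathbb E\,V(\pi,f)$. Each $f$ takes at most $k+1\le3\mu$ values. By (1) and $\beta\le1$,
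$$I_g(\pi,C)\le1+\Psi_p(\log(3\mu))+2\le\Psi_p(\log\mu)+5.\qquad∎$$

By (4), the second bound is at most $p\log(1+\mathcal C_\infty(C))+p+6$, whatever the number of secrets.

## 4. Gain Functions with Small Defect and Large Range

In this section we give three constructions, suited to small, constant and large defects respectively. In the first two, a guess $w$ is a probability distribution on $\mathcal X$, and for $q\ge1$ and $c\ge2$ the gain is
$$g_{q,c}(w,x)=\bigl(\log(1+2^cN\,w[x])\bigr)^q .$$
This function is nonnegative and bounded, so it is a gain function up to scaling.

### 4.1. The Smoothed Logarithmic Score

**Proposition 4.1.** *For $c\ge2$,*
$$D(g_{1,c})<2^{2-c},\qquad R(g_{1,c})\ge\log\Bigl(1+\frac{\log N}{2c+1}\Bigr).$$

*Proof.* Let $V=V_{g_{1,c}}$ and $\varepsilon=\log(1+2^{-c})\le1/2$. For a probability distribution $\pi$ put $U=c+\log N-H(\pi)\ge c$.

The guess $w=\pi$ shows that $V(\pi)\ge U$. For any guess $w$, the numbers $(1+2^cNw[x])/(N(1+2^c))$ form a distribution, so Gibbs' inequality gives $V(\pi)\le U+\varepsilon$. Averaging these bounds over the posteriors of a channel $C$, we obtain
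$$U+I(\pi,C)\le V(\pi,C)\le U+I(\pi,C)+\varepsilon.\tag{5}$$
By (2),
$$U\,\bigl(U+I(\pi,C_1\parallel C_2)\bigr)\le\bigl(U+I(\pi,C_1)\bigr)\bigl(U+I(\pi,C_2)\bigr).$$
Therefore $D(g_{1,c})\le2\log(1+\varepsilon/c)\le2(\log e)^2\,2^{-c}/c<2^{2-c}$.

For the uniform prior, $V(\pi)\le c+1/2$ and $V(\pi,\mathrm{Id})\ge c+\log N$. The bound on the range follows because $\log N\ge1$. ∎

### 4.2. Powers of the Logarithmic Score

For $q>1$, the following moment inequality takes over the role of (2). Its constant corresponds exactly to the one in Lemma 3.2, which is why our upper and lower bounds meet.

**Lemma 4.2.** *Let $q\ge1$, and let $z>0$ and $a_1,\dots,a_n\ge0$ be random variables on a finite probability space. Then*
$$\mathbb E\Bigl(z+\sum_ia_i\Bigr)^q\cdot(\mathbb Ez^q)^{n-1}\le\Lambda_n(q)\prod_i\mathbb E(z+a_i)^q .$$

The proof is in Appendix A.

**Proposition 4.3.** *For $n\ge2$, $q\ge1$ and $c\ge4q$,*
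$$D_n(g_{q,c})\le\log\Lambda_n(q)+\frac{7nq^2}{c},\qquad R(g_{q,c})\ge q\log\frac{\log N}{2c}.$$

*Proof.* Write $V=V_{g_{q,c}}$, and let $\|\cdot\|$ be the $L^q$ norm of a random variable. Since $t_+\le q\,2^{t/q}$ for all $t\in[-\infty,\infty)$,
$$\mathbb E\,2^{S}\le1\quad\Longrightarrow\quad\|S_+\|\le q.\tag{6}$$

Let $X\sim\pi$, and let $Y=(Y_1,\dots,Y_n)$ be the output of $C_1\parallel\dots\parallel C_n$. Let $P_i$ be the distribution of $Y_i$. Define
$$Z=\log(N\pi[X]),\qquad A_i=\log\frac{C_i[X,Y_i]}{P_i(Y_i)},\qquad z=c+Z_+,\qquad a_i=(A_i)_+ .$$
Direct summation gives $\mathbb E\,2^{-Z}\le1$ and $\mathbb E\,2^{-A_i}\le1$.

*The components.* On seeing $Y_i$, the adversary may guess the posterior distribution. The gain is then $G^q$, where $G=\log(1+2^{c+Z+A_i})\ge c+Z+A_i$. Thus $z+a_i\le G+(-Z)_++(-A_i)_+$. By (6) and Minkowski's inequality,
$$V(\pi,C_i)^{1/q}\ge\|z+a_i\|-2q.\tag{7}$$

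*The composition.* Given any strategy $y\mapsto w_y$, put $J=\log(Nw_Y[X])-Z-\sum_iA_i$. Then
$$\mathbb E\,2^J\le\sum_{x,y}w_y[x]\prod_iP_i(y_i)=1 .$$
The $q$-th root of the gain is $\log(1+2^{c+Z+\sum_iA_i+J})$, which is at most $1+z+\sum_ia_i+J_+$. By (6), and by the same argument with no channel,
$$V(\pi,C_1\parallel\dots\parallel C_n)^{1/q}\le\Bigl\|z+\sum_ia_i\Bigr\|+2q,\qquad V(\pi)^{1/q}\le\|z\|+2q.\tag{8}$$

All the norms in (7) and (8) are at least $c$. With $\theta=2q/c\le1/2$, Lemma 4.2 therefore yields
$$\frac{V(\pi,C_1\parallel\dots\parallel C_n)\,V(\pi)^{n-1}}{\prod_iV(\pi,C_i)}\le\Lambda_n(q)\Bigl(\frac{1+\theta}{1-\theta}\Bigr)^{nq}.$$
By convexity on $[0,1/2]$ we have $\log\frac{1+\theta}{1-\theta}\le2\theta\log3\le7q/c$. This proves the bound on the defect.

For the uniform prior $z=c$, so $V(\pi)\le(2c)^q$ by (8), while $V(\pi,\mathrm{Id})\ge(\log N)^q$. ∎

### 4.3. Mixtures of $k$-Tries Gain Functions

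For large defects we use a composition law for $k$-tries attacks that has no prior-dependent term. It says that $\ell$ tries with both outputs are, up to a constant factor, no better than about $\sqrt{N\ell}$ tries with the better single output.

**Lemma 4.4.** *For all integers $1\le k,\ell\le N$, every prior $\pi$ and all channels $C_1,C_2$,*
$$T_\ell(\pi,C_1\parallel C_2)\le\Bigl(1+\frac{\sqrt{N\ell}}{k}\Bigr)\bigl(T_k(\pi,C_1)+T_k(\pi,C_2)\bigr).$$

*Proof.* Let $\tau_i=T_k(\pi,C_i)$. Let $K_i(y)$ be an optimal list of $k$ secrets for the output $y$ of $C_i$, and let $t_i(y)$ be the average of $\pi[x]C_i[x,y]$ over that list. Then $\sum_yt_i(y)=\tau_i/k$, and $\pi[x]C_i[x,y]\le t_i(y)$ for $x\notin K_i(y)$.

Fix $\theta>0$ and an $\ell$-tries strategy for $C_1\parallel C_2$. Divide the triples $(x,y_1,y_2)$ on which it succeeds into three classes.

- Those with $x\in K_1(y_1)\cup K_2(y_2)$ have total probability at most $\tau_1+\tau_2$.
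- Those with $\pi[x]<\theta$ have total probability at most $N\theta$.
- Each remaining triple has probability $\pi[x]C_1[x,y_1]C_2[x,y_2]\le t_1(y_1)t_2(y_2)/\theta$. There are at most $\ell$ of them for each $(y_1,y_2)$, so they contribute at most $\ell\tau_1\tau_2/(k^2\theta)$.

The best choice of $\theta$ bounds the total by $\tau_1+\tau_2+2\sqrt{N\ell\tau_1\tau_2}/k$. Finally, $2\sqrt{\tau_1\tau_2}\le\tau_1+\tau_2$. ∎

**Proposition 4.5.** *Let $q>0$ and $L=\lfloor\log N\rfloor$. There is a gain function $g$ with finitely many guesses such that*
$$D(g)\le q+4,\qquad R(g)\ge\Psi_q(L)-\log\bigl(2\Psi_q(L)+5\bigr).$$

*Proof.* Put $k_s=2^{L-s}$ and $\alpha_s=2^{\Psi_q(s)}$. A guess is a tuple of sets $(w_0,\dots,w_L)$ with $|w_s|\le k_s$. Its gain on $x$ is the sum of $\alpha_s$ over the $s$ with $x\in w_s$. Thus $V_g=\sum_{s=0}^L\alpha_sT_{k_s}$, for both prior and posterior vulnerability.

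For $r=\lfloor s/2\rfloor$ we have $Nk_s\le2k_r^2$, so Lemma 4.4 gives
$$T_{k_s}(\pi,C_1\parallel C_2)\le(1+\sqrt2)\bigl(T_{k_r}(\pi,C_1)+T_{k_r}(\pi,C_2)\bigr).$$
By (4) and the Lipschitz property, $\alpha_{2r}+\alpha_{2r+1}\le3\cdot2^q\alpha_r$. Summing over $s$,
$$V_g(\pi,C_1\parallel C_2)\le3(1+\sqrt2)\,2^q\bigl(V_g(\pi,C_1)+V_g(\pi,C_2)\bigr)\le2^{q+4}\max_iV_g(\pi,C_i).$$
Since $V_g(\pi)\le\min_iV_g(\pi,C_i)$, it follows that $D(g)\le q+4$.

For the uniform prior, $V_g(\pi,\mathrm{Id})\ge\alpha_L$. Using $\Psi_q(s)\le\min\{s,\,q+s/2\}$ and (4),
$$V_g(\pi)\le\sum_{s=0}^L2^{\Psi_q(s)-s}\le\min\{L+1,\;2q+5\}\le2\Psi_q(L)+5.\qquad∎$$

## 5. The Trade-off between Defect and Range

In this section we show that the bounds of Sections 3 and 4 match.

**Theorem 5.1.** *Let $N\ge2$, and for $\delta>0$ write $F=F(N,\delta)$.*

1. *$\kappa_N(0)=0$.*
2. *$\kappa_N(\delta)\le\min\{51F,\;F+15\}$ for all $\delta>0$.*
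3. *$\kappa_N(\delta)/F\to1$ as $F\to\infty$, uniformly in $N$ and $\delta$.*
4. *There is an absolute constant $a>0$ such that $\kappa_N(\delta)\ge aF$ for all $N$ and all $\delta>0$.*

*Proof.* Put $p=p(\delta)$ and, for $\delta>0$, $t=\log N/u(\delta)$. If $D(g)\le\delta$, then Theorem 3.3(1) applied to $\mathrm{Id}$ gives
$$R(g)\le\Psi_p(\beta\log N)+2\beta,\qquad\beta=\beta(g).\tag{9}$$

(1) For $\delta=0$, Lemma 3.1 gives $\beta=0$, and so $R(g)=0$.

(2) By Lemma 3.1, $\beta\log N\le17t$. Hence $\Psi_p(\beta\log N)\le17F$ and $\beta\le17\min\{1,t\}\le17F$, which gives $R(g)\le51F$.

If $\delta\ge1/2$, then $t=\log N$, and (9) with $\beta\le1$ gives $R(g)\le F+2$. If $\delta<1/2$, then $p\le5/2$, and by (4)
$$R(g)\le\Psi_p(32t)+2\le F+5p+2\le F+15 .$$

(3) Proposition 4.1 with $c=u(\delta)+2$ gives a defect below $2^{-u(\delta)}\le\delta$. As $2c+1\le7u(\delta)$,
$$\kappa_N(\delta)\ge\log(1+t/7).\tag{10}$$
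In view of part (2), it suffices to show that $\liminf\kappa_N(\delta)/F\ge1$ along every sequence of pairs $(N,\delta)$ with $F\to\infty$. Passing to a subsequence, we may assume that $\delta\to\delta^*\in[0,\infty]$.

*Case $\delta^*=0$.* Here $p\to1$. By (4), $t\to\infty$ and $F\le(1+o(1))\log t$. The claim follows from (10).

*Case $0<\delta^*<\infty$.* By (4), $N\to\infty$ and $F\le(p(\delta^*)+o(1))\log\log N$. Fix $q$ with $1\le q<p(\delta^*)$. By (3) there is a constant $c\ge4q$ with $\log\Lambda_2(q)+14q^2/c<\delta^*$. Proposition 4.3 then gives $\kappa_N(\delta)\ge q\log\log N-O(1)$ far enough along the sequence. Let $q\to p(\delta^*)$.

*Case $\delta^*=\infty$.* Apply Proposition 4.5 with $q=\delta-4\in[p-6,p]$. We have $(q/p)F-1\le\Psi_q(L)\le F$, so
$$\kappa_N(\delta)\ge(1-6/p)F-1-\log(2F+5)=(1-o(1))F.$$

(4) By part (3), there is an absolute $F_0>0$ such that $\kappa_N(\delta)\ge F/2$ whenever $F\ge F_0$. If $F<F_0$, then (10), $t\ge F$ and concavity give
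$$\kappa_N(\delta)\ge\log(1+F/7)\ge F\,\frac{\log(1+F_0/7)}{F_0}.\qquad∎$$

For a constant defect we can bound the error term explicitly.

**Corollary 5.2.** *For fixed $\delta>0$ and $N\to\infty$,*
$$p(\delta)\bigl(\log\log N-\log\log\log N\bigr)-O_\delta(1)\;\le\;\kappa_N(\delta)\;\le\;p(\delta)\log\log N+O_\delta(1).$$

*Proof.* The upper bound follows from Theorem 5.1(2) and the inequalities (4).

For the lower bound take $q=p(\delta)-1/\log\log N$. The derivative of $\log\Lambda_2(q)$ is $(2^q-2)/(2^q-1)$, which is positive at $p(\delta)>1$. So $\delta-\log\Lambda_2(q)=\Omega_\delta(1/\log\log N)$. Hence some $c=O_\delta(\log\log N)$ with $c\ge4q$ satisfies $\log\Lambda_2(q)+14q^2/c<\delta$. Apply Proposition 4.3. ∎

**Example 5.3.** For $\delta=1$ we have $p(1)<2.78$. With $N=2^{128}$ and $j=5$, inequality (9) gives $R(g)<5\cdot2.78+4+2<20$.

**Example 5.4.** Suppose that $g$ has the full range $\log N$. Then (9) with $j=1$ forces $D(g)\ge\frac12\log N-4$. Min-entropy leakage has full range, and Lemma 4.4 with $k=\ell=1$ bounds its defect by $\log(2+2\sqrt N)\le\frac12\log N+2$. Its defect is therefore within six bits of the best possible among gain functions of full range.

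**Remark 5.5.** Theorem 5.1 and Corollary 5.2 remain true if only finite sets of guesses are admitted. Indeed, $g_{q,c}$ is continuous on a compact set of guesses, and its vulnerability is at least $c^q$ on probability distributions. Restricting to a fine finite net thus changes all vulnerabilities by a factor uniformly close to $1$. Each use of $g_{q,c}$ above has defect strictly below $\delta$, which leaves room for this change.

## 6. Other Compositions

In this section we consider more than two components, and components with distinct inputs.

### 6.1. Extension to $n$-ary Composition

Induction gives $D_n(g)\le(n-1)D(g)$. One may instead prescribe the total error for $n$ components, or require one error bound for any number of components. Let $D_\infty(g)=\sup_nD_n(g)$, and for $2\le n\le\infty$ let $\kappa^{(n)}_N(\delta)=\sup\{R(g):D_n(g)\le\delta\}$.

**Lemma 6.1.** *If $c\ge\max\{2,\log\log N\}$, then $D_\infty(g_{1,c})\le\log(1+3/c)$.*

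The proof is in Appendix A.

**Theorem 6.2.** *For fixed $\delta>0$, fixed finite $n\ge2$, and $N\to\infty$,*
$$\kappa_N^{(n)}(\delta)=(p_n(\delta)+o(1))\log\log N,\qquad\kappa_N^{(\infty)}(\delta)=(1+o(1))\log\log N .$$

*Proof.* Let $D_n(g)\le\delta$ and $n^j\ge\log N$. Encode the secret by $n^j$ bits, each of which leaks at most $1$. Apply Lemma 3.2 along an $n$-ary tree of depth $j$, and split off $x_0$ as in the proof of Theorem 3.3(1). This gives
$$R(g)\le j\,p_n(\delta)\log n+2 .$$
The least admissible $j$ yields the first upper bound.

For the second, take $n=\lceil\log N\rceil$ and $j=1$. The choice $v=1/n$ shows that $n^{p_n(\delta)}\le2^\delta en$, so $R(g)\le\log\log N+\delta+O(1)$.

The first lower bound follows from (3) and Proposition 4.3, with any fixed $q\in[1,p_n(\delta))$ and a large constant $c$. The second follows from Lemma 6.1 and Proposition 4.1 with $c=\log\log N$. ∎

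**Remark 6.3.** The second statement needs infinitely many guesses, because $D_\infty(g)=R(g)$ when $\mathcal W$ is finite. To see this, note that for a dense set of priors one row of $g$ is strictly better than every different row. At such a prior, a sufficiently noisy symmetric channel with distinct rows leaks nothing. By the law of large numbers, the leakage of its repetitions tends to $I_g(\pi,\mathrm{Id})$.

### 6.2. Parallel Composition with Distinct Inputs

Consider the independent joint gain function of [KCP17], namely $(g\otimes g)((w_1,w_2),(x_1,x_2))=g(w_1,x_1)\,g(w_2,x_2)$. When the two inputs may be correlated, any prior-independent error must be nearly as large as the whole range.

**Proposition 6.4.** *For every gain function $g$,*
$$\sup_{\pi,C_1,C_2}\bigl\{I_{g\otimes g}(\pi,C_1\times C_2)-I_g(\pi_1,C_1)-I_g(\pi_2,C_2)\bigr\}\ge R(g)-2,$$
*where $\pi$ ranges over the priors on $\mathcal X\times\mathcal X$, with marginals $\pi_1,\pi_2$.*

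*Proof.* Let $\sigma$ be a probability distribution on $\mathcal X$, fix $x_0\in\mathcal X$, and put $\gamma_x=V_g(e_x)$. Let $\pi=a+b$, where $a[x,x]=\sigma[x]/\gamma_x$, $b[x,x_0]=\sigma[x]/\gamma_{x_0}$, and the other entries of $a$ and $b$ vanish. Let $C_1$ have a single output, so that $I_g(\pi_1,C_1)=0$, and let $C_2=\mathrm{Id}$.

Since $g(w_2,x)\le\gamma_x$, both $V_{g\otimes g}(a)$ and $V_{g\otimes g}(b)$ are at most $V_g(\sigma)$. Moreover,
$$V_{g\otimes g}(\pi,C_1\times C_2)\ge V_{g\otimes g}(a,C_1\times C_2)=\sum_x\sigma[x]\gamma_x=V_g(\sigma,\mathrm{Id}).$$
The joint leakage is thus at least $I_g(\sigma,\mathrm{Id})-1$. On the other hand, $V_g(\pi_2)\ge1$ and $V_g(\pi_2,\mathrm{Id})=2$, so $I_g(\pi_2,C_2)\le1$. Take the supremum over $\sigma$. ∎

## 7. Related Work

The closest work is [KCP17]. Our question arises from its bound (1), its counterexample for min-entropy leakage, and its comparison with mutual information. Américo, Alvim and McIver [AAM18, Theorem 1] later bounded $I_g(\pi,C_1\parallel C_2)$ by $I_g(\pi,C_1)$ plus the min-capacity of $C_2$ restricted to the relevant secrets. That bound is tighter than (1), but it no longer uses the $g$-leakage of $C_2$.

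Min-capacity itself is subadditive, as shown by Espinoza and Smith [ES13]; see also [IWK20], where it is called maximal leakage. Wu, Wagner, Issa and Suh [WWIS20] study the convergence of several leakage measures under repeated observations. These works fix the measure and bound the composition. We know of no earlier result that optimizes the measure subject to a composition law of the kind considered here.

In decision theory, the failure of subadditivity is a form of complementarity between signals [BHK13, CW16]. The good behavior of the unbounded logarithmic score on conditionally independent signals, expressed by (2), is well known there. The observation behind Remark 6.3, that a little information may be worthless, goes back to Radner and Stiglitz [RS84]; see [SMA26] for a recent study with finitely many actions. It already implies Theorem 5.1(1) for finite $\mathcal W$. It does not cover arbitrary $\mathcal W$, and it gives no bound uniform over the gain functions of a given positive defect.

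Several of our tools are borrowed. The rejection sampling in Theorem 3.3(2) is standard in channel simulation; see for example [BFO24]. Estimates such as (6) belong to the information-spectrum method [Han03]. The scalar inequality in the proof of Lemma 4.2 is of Peetre type, and for $n=q=2$ it is the familiar $1+(s+t)^2\le\frac43(1+s^2)(1+t^2)$. The threshold argument in Lemma 4.4 resembles min-entropy splitting [DFR+07].

## 8. Conclusion and Future Work

We have determined how much multiplicative leakage a $[0,1]$-valued gain function can report if it composes under shared input, for all priors, up to an error $\delta$. For fixed $\delta>0$ the answer is $(p(\delta)+o(1))\log\log N$. Hence a measure that reports a constant fraction of the $\log N$ secret bits must have an error of order $\log N$ on some prior. A useful bound of the form (1) for such a measure has to depend on the prior.

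Two finer questions remain open. Corollary 5.2 leaves a gap of order $\log\log\log N$, and when $F(N,\delta)$ stays bounded we have found $\kappa_N(\delta)$ only up to a constant factor.

## References

[AAM18] A. Américo, M. S. Alvim and A. McIver. An algebraic approach for reasoning about information flow. *FM*, 2018. arXiv:1801.08090.

[ACM+14] M. S. Alvim, K. Chatzikokolakis, A. McIver, C. Morgan, C. Palamidessi and G. Smith. Additive and multiplicative notions of leakage, and their capacities. *CSF*, 2014.

[ACPS12] M. S. Alvim, K. Chatzikokolakis, C. Palamidessi and G. Smith. Measuring information leakage using generalized gain functions. *CSF*, 2012.

[BCP09] C. Braun, K. Chatzikokolakis and C. Palamidessi. Quantitative notions of leakage for one-try attacks. *MFPS*, 2009.

[BFO24] M. Berta, O. Fawzi and A. Oufkir. Optimality of meta-converse for channel simulation. Preprint, 2024.

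[BHK13] T. Börgers, A. Hernando-Veciana and D. Krähmer. When are signals complements or substitutes? *Journal of Economic Theory* 148, 2013.

[CW16] Y. Chen and B. Waggoner. Informational substitutes. *FOCS*, 2016. arXiv:1703.08636.

[DFR+07] I. Damgård, S. Fehr, R. Renner, L. Salvail and C. Schaffner. A tight high-order entropic quantum uncertainty relation with applications. *CRYPTO*, 2007.

[ES13] B. Espinoza and G. Smith. Min-entropy as a resource. *Information and Computation* 226, 2013.

[Han03] T. S. Han. *Information-Spectrum Methods in Information Theory*. Springer, 2003.

[IWK20] I. Issa, A. B. Wagner and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory* 66, 2020.

[KCP17] Y. Kawamoto, K. Chatzikokolakis and C. Palamidessi. On the compositionality of quantitative information flow. *Logical Methods in Computer Science* 13(3:11), 2017. arXiv:1611.00455.

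[RS84] R. Radner and J. E. Stiglitz. A nonconcavity in the value of information. In *Bayesian Models in Economic Theory*. Elsevier, 1984.

[SMA26] N. Shah, S. Mandal and A. Azhar. All substitution is local. arXiv:2604.01443, 2026.

[Smi09] G. Smith. On the foundations of quantitative information flow. *FoSSaCS*, 2009.

[WWIS20] B. Wu, A. B. Wagner, I. Issa and G. E. Suh. Strong asymptotic composition theorems for mutual information measures. arXiv:2005.06033, 2020.

## Appendix A. Omitted Proofs from Sections 4 and 6

*Proof of Lemma 4.2.* By homogeneity assume $\mathbb Ez^q=1$. For fixed $z$, let $\varphi_z(a)=((z+a)^q-z^q)^{1/q}$. The quantity
$$(\varphi_z(a)/a)^q=(z/a+1)^q-(z/a)^q$$
is nonincreasing in $a>0$, so $\varphi_z$ is subadditive. Put $t_i=\|\varphi_z(a_i)\|_q$. Then $\mathbb E(z+a_i)^q=1+t_i^q$, and Minkowski's inequality gives
$$\mathbb E\Bigl(z+\sum_ia_i\Bigr)^q=1+\Bigl\|\varphi_z\Bigl(\sum_ia_i\Bigr)\Bigr\|_q^q\le1+\Bigl(\sum_it_i\Bigr)^q .$$
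It remains to show that, on $[0,\infty)^n$,
$$\Phi(t):=\frac{1+(\sum_it_i)^q}{\prod_i(1+t_i^q)}\le\Lambda_n(q).$$
Since $\Lambda_n(q)\ge1$, we may assume that $\sup\Phi>1$. This excludes $q=1$.

We first check that the supremum is attained. Consider a sequence along which the largest coordinate, say $t_1$, tends to infinity. After passing to a subsequence, either the other coordinates stay bounded, and then $\limsup\Phi\le1$, or some other $t_i\to\infty$, and then $\Phi\le n^q/(1+t_i^q)\to0$. So maximizing sequences are bounded.

Let $t$ be a maximizer, $T=\sum_it_i>0$, and $\chi(s)=s^{q-1}/(1+s^q)$. We have
$$\partial_i\ln\Phi=q\,(\chi(T)-\chi(t_i)).$$
This is positive if $t_i=0$. Hence every coordinate satisfies $0<t_i<T$ and $\chi(t_i)=\chi(T)$. The derivative $\chi'(s)$ has the sign of $q-1-s^q$, so $\chi$ takes each value at most twice. Therefore all the $t_i$ are equal, and with $v=t_1^q$,
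$$\Phi(t)=\frac{1+n^qv}{(1+v)^n}\le\Lambda_n(q).\qquad∎$$

*Proof of Lemma 6.1.* Let $V=V_{g_{1,c}}$ and $M=2^cN$. Fix a probability distribution $\pi$, and write $\Delta(C)=V(\pi,C)-V(\pi)\ge0$.

Let $w$ be an optimal guess for $\pi$, which exists by compactness. The Karush–Kuhn–Tucker conditions provide a number $\lambda$ with
$$\frac{M\pi[x]}{1+Mw[x]}\le\lambda\quad\text{for all }x,\qquad\text{with equality if }w[x]>0 .$$
Put $\theta_x=Mw[x]/(1+Mw[x])\in[0,1)$. Then $\pi[x]\theta_x=\lambda w[x]$ for all $x$. Hence $\lambda<1$ and $\pi=\lambda w+(1-\lambda)\rho$ for some distribution $\rho$. Summing the inequalities $M\pi[x]\le\lambda(1+Mw[x])$ gives $\lambda\ge M/(M+N)\ge1-2^{-c}$.

We claim that, for every channel $C$,
$$\lambda\,I(w,C)\le\Delta(C)\le\lambda\,I(w,C)+3.\tag{11}$$

For the lower bound, let $P(y)=\sum_xw[x]C[x,y]$ and $r(x,y)=C[x,y]/P(y)$. On output $y$, use the guess $x\mapsto w[x]\,r(x,y)$, or keep $w$ if $P(y)=0$. Consider a pair $(x,y)$ of positive probability. If $w[x]=0$, the gain is the same as with $w$. Otherwise it changes by
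$$\log\bigl(1-\theta_x+\theta_x\,r(x,y)\bigr)\ge\theta_x\log r(x,y),$$
by concavity of the logarithm. Taking expectations and using $\pi[x]\theta_x=\lambda w[x]$ gives $\Delta(C)\ge\lambda I(w,C)$.

For the upper bound, (5) gives $\Delta(C)\le I(\pi,C)+1$. Let $B$ indicate whether the input $X$ was drawn from $w$ or from $\rho$, and let $Y$ be the output. Then
$$I(\pi,C)\le H(B)+I(X;Y\mid B)\le1+\lambda I(w,C)+(1-\lambda)\log N\le\lambda I(w,C)+2,$$
because $2^{-c}\log N\le1$. This proves (11).

By (11) and (2) at the prior $w$, we have $\Delta(C_1\parallel\dots\parallel C_n)\le\sum_i\Delta(C_i)+3$ for every $n$. Since $V(\pi)\ge c$,
$$\frac{V(\pi,C_1\parallel\dots\parallel C_n)}{V(\pi)}\le1+\frac3c+\sum_i\frac{\Delta(C_i)}{V(\pi)}\le\Bigl(1+\frac3c\Bigr)\prod_i\frac{V(\pi,C_i)}{V(\pi)}.\qquad∎$$
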